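\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title{Identification of the Higher-Order Statistics\\ of Overspread Radar Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The scattering function of a random radar target of bounded spread is determined by the second-order statistics of its echo. We ask whether the remaining statistics of the echo determine those of the target, and how stably. We consider strictly stationary targets with finite moments whose scattering function is supported in a compact set $S$, and sounding signals with bounded short-time Fourier transform. We show that one weighted delta train identifies the moments of every order $n$, for every $S$, and that it amplifies uniform errors in the moments by at most $\exp(Cn^{3/2}\log(n+1))$. The exponent $3/2$ is sharp: if the interior of $S$ has area greater than two, then for every such signal the amplification is at least $\exp(cn^{3/2})$ for large even $n$. If $S$ has area less than two, the same delta train has amplification at most $C^n$.
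\end{abstract}

\section{Introduction}\label{sec:intro}
A radar target with spreading function $\eta$ responds to a sounding signal $x$ with the echo
\[
Hx=\iint \eta(\tau,\gamma)\,M_\gamma T_\tau x\,d\tau\,d\gamma ,
\]
where $T_\tau x(t)=x(t-\tau)$ and $M_\gamma x(t)=e^{2\pi i\gamma t}x(t)$. The target is equally well described by its \emph{transfer function}
\[
\sigma(p)=\int\eta(z)\,e^{2\pi i[z,p]}\,dz,\qquad z=(\tau,\gamma),\quad p=(p_1,p_2),\quad [z,p]=\gamma p_1-\tau p_2 .
\]
For a random target, the WSSUS assumption says that $\sigma$ is a wide-sense stationary field. Its spectral measure is the \emph{scattering function}.

For the stable identification of a deterministic target, the critical area of the support of $\eta$ is one. This was asserted by Kailath and Bello \cite{Ka,Be} and proved in \cite{KP,PW06}. Oktay, Pfander and Zheltov \cite{OPZ} recovered the scattering function from the statistics of the echo of a weighted delta train, for supports of area less than one. Pfander and Zheltov later extended this to all bounded supports \cite{PZ14,PZ15}.

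These results recover second-order statistics only. Yet \cite{OPZ} grants the observer the full statistics of the echo, and its variance analysis needs the fourth moments of the target, which are supplied by a Gaussian assumption. We therefore ask: \emph{do the full statistics of the echo determine the full statistics of an overspread target, and how stably?}

There is an obstruction which does not affect the scattering function. An experiment can reveal the law of $Hv$, but not the joint law of $Hv$ and $Hv'$. For instance, if $a,b,a',b'$ are independent standard complex Gaussians, the matrices
\[
\begin{pmatrix}a&a'\\ b&b'\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}a&-\bar b\\ b&\bar a\end{pmatrix}
\]
give the same output law for every input vector. (The second is Alamouti's matrix \cite{Al}.) Obstructions of this kind are known in regression with random coefficients \cite{Ma,BP}. We know of no earlier treatment for overspread targets.

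Let $S\subset\R^2$ be compact. By a \emph{target on $S$} we mean a strictly stationary, mean-square continuous, zero-mean complex random field $\sigma$ with finite moments of all orders, whose scattering function is supported in $S$. Put $g(t)=2^{1/4}e^{-\pi t^2}$, $U_z=M_\gamma T_\tau$, $g_q=U_qg$ and $Vx(q)=\ip{x,g_q}$. We take sounding signals from the space $M^\infty$ of tempered distributions with $\|x\|_{M^\infty}=\sup|Vx|<\infty$. It contains all bounded signals and all periodically weighted delta trains. We identify the echo $Hx$ with the random field $r\mapsto\ip{Hx,g_r}$.

The moments of order $n$ of two random fields on $\R^2$ are compared by
\[
d_n(Z,Z')=\sup\Big|\E\Big\{\prod_{j\le l}Z(p^j)\prod_{j>l}\overline{Z(p^j)}\Big\}-\E\Big\{\prod_{j\le l}Z'(p^j)\prod_{j>l}\overline{Z'(p^j)}\Big\}\Big|,
\]
where the supremum is over $0\le l\le n$ and $p^1,\dots,p^n\in\R^2$. Let $K_n(S,x)\in[0,\infty]$ be the least constant such that
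\[
d_n(\sigma,\sigma')\le K_n(S,x)\,d_n(Hx,H'x)
\]
for all pairs of targets on $S$.

\begin{theorem}\label{thm:main}
There is a weighted delta train $x_*\in M^\infty$ with the following property. For every compact $S\subset\R^2$ there are positive constants $C,c,n_0$ such that:
\begin{enumerate}
\item[(i)] $K_n(S,x_*)\le\exp\big(Cn^{3/2}\log(n+1)\big)$ for all $n\ge1$.
\item[(ii)] If $S$ has area less than $2$, then $K_n(S,x_*)\le C^n$ for all $n\ge 1$.
\item[(iii)] If the interior of $S$ has area greater than $2$, then
$K_n(S,x)\ge\|x\|_{M^\infty}^{-n}\exp(cn^{3/2})$
for every nonzero $x\in M^\infty$ and every even $n\ge n_0$.
\end{enumerate}
\end{theorem}

By (i), the law of $Hx_*$ determines all moments of the target. It therefore determines the law of the target whenever $\E e^{\varepsilon|\sigma(0)|}<\infty$ for some $\varepsilon>0$. In particular, if $Hx_*$ is proper Gaussian, then so is the target, as one sees by comparing it with the proper Gaussian target that has the same scattering function.

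Since $K_n(S,Cx)=C^{-n}K_n(S,x)$, part (ii) says that one fixed increase of transmitted power removes the amplification at all orders at once. This holds even for areas between one and two, where deterministic targets cannot be stably identified. By (iii), no increase of power does so above area two.

Section~\ref{sec:overview} fixes notation and constructs $x_*$. Parts (i) and (ii) are proved in Section~\ref{sec:id} and part (iii) in Section~\ref{sec:limits}. Section~\ref{sec:conclusion} lists what remains open.

\section{Overview of random targets}\label{sec:overview}
The constants $C,c>0$ may depend on $S$ and change from line to line. We write $\ip{p}=(1+|p|^2)^{1/2}$ and $\|u\|_{M^1}=\int|Vu|$. We use the inversion formula $x=\int Vx(q)g_q\,dq$, the duality between $M^\infty$ and $M^1$, and the basic properties of the Zak and Bargmann transforms; see \cite{Gr}.

A Gaussian integral gives $|\ip{g_q,g_r}|=e^{-\pi|q-r|^2/2}$ and
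\begin{equation}\label{eq:gauss}
\ip{U_zg_q,g_r}=\ip{g_q,g_r}\,A_g(z)\,e^{2\pi i[z,\mu+iy]},\qquad A_g(z)=e^{\pi i\tau\gamma-\pi|z|^2/2}.
\end{equation}
Here $\mu=(q+r)/2$, and $y\in\R^2$ is defined by $[z,y]=z\cdot(q-r)/2$ for all $z$. Thus $|y|=|q-r|/2$.

Let $\mathcal B_S$ be the space of deterministic operators with bounded transfer function whose spreading function is a distribution supported in $S$. Fix $\chi\in C_c^\infty(\R^2)$ equal to one near $S$. If one of $x,u$ lies in $M^\infty$ and the other in $M^1$, then
\begin{equation}\label{eq:W}
\ip{Hx,u}=\int\sigma\,W(x,u),\qquad W(x,u)(p)=\int\chi(z)\ip{U_zx,u}e^{-2\pi i[z,p]}\,dz .
\end{equation}
Since $U_p^*U_zU_p=e^{2\pi i[z,p]}U_z$, we have $W(U_px,U_pu)=W(x,u)(\cdot-p)$. By \eqref{eq:gauss} and integration by parts, $|W(g_q,g_r)(p)|\le C_Me^{-|q-r|^2}\ip{p-\mu}^{-2M}$ for every $M$. The inversion formula then gives
\begin{equation}\label{eq:local}
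|W(x,u)|\le C_M\big(|Vx|*\ip{\cdot}^{-M}\big)\big(|Vu|*\ip{\cdot}^{-M}\big).
\end{equation}
In particular, $W(x,u)\in L^1$.

For a random target, \eqref{eq:W} defines $\ip{Hx,u}$ as a random variable with finite moments. If $Z$ is a square integrable random variable, then $\E\{Z\sigma(\cdot)\}$ is the transfer function of an operator $\E\{ZH\}\in\mathcal B_S$. Hence linear identities that hold on $\mathcal B_S$ also hold for targets on $S$.

For $H\in\mathcal B_S$ put
\[
f(p)=\ip{Hg_p,g_p}=\int\eta(z)A_g(z)e^{2\pi i[z,p]}\,dz .
\]
As $A_g$ has no zeros, each of $f$ and $\sigma$ is the convolution of the other with a Schwartz function that depends only on $S$. The function $f$ is entire on $\C^2$, and by \eqref{eq:gauss}
\begin{equation}\label{eq:wick}
|\ip{Hg_q,g_r}|=e^{-\pi|q-r|^2/2}\,|f(\mu+iy)|.
\end{equation}
Let $\Omega=1+2\pi\max_{z\in S}|z|$. For real $p,y$, the function $t\mapsto f(p+ty)$ is bounded on $\R$ and has exponential type at most $\Omega|y|$. The Poisson inequality for such functions \cite[Chapter III]{Koo} reads
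\begin{equation}\label{eq:poisson}
\log|f(p+iy)|\le\Omega|y|+\frac1\pi\int_\R\frac{\log|f(p+ty)|}{1+t^2}\,dt .
\end{equation}

We also use a second distance between moments,
\[
D_n(Z,Z')=\sup_{\|F\|_1\le1}\Big|\E\Big(\Re\int ZF\Big)^n-\E\Big(\Re\int Z'F\Big)^n\Big|.
\]
For the fields considered here,
\begin{equation}\label{eq:polar}
D_n\le d_n\le(2e)^nD_n .
\end{equation}
The first inequality follows by expanding the power. For the second, split each factor into real and imaginary parts, at the cost $2^n$. Then apply the polarization formula, at the cost $n^n/n!$, and approximate point masses by $L^1$ functions.

The first lemma shows that, for stationary targets, one signal can stand in for all others.

\begin{lemma}\label{lem:universal}
There is a weighted delta train $x_*\in M^\infty$ with locally finite support such that, for all compact $S$, all targets on $S$, all $v\in M^\infty$ and all $n$,
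\[
d_n(Hv,H'v)\le\|v\|_{M^\infty}^n\,d_n(Hx_*,H'x_*).
\]
\end{lemma}

\begin{proof}
Let $(\varphi_j)_{j\ge1}$ be dense, in the Schwartz topology, in $\{\varphi\in C_c^\infty:\|\varphi\|_{M^\infty}<3\}$, with each term repeated infinitely often. By Poisson summation,
\[
x_j:=h_j\sum_k\varphi_j(kh_j)\delta_{kh_j}=\sum_kM_{k/h_j}\varphi_j .
\]
Choose $h_j$ so small that $\|x_j\|_{M^\infty}\le4$ and $|V(x_j-\varphi_j)(q)|\le1/j$ for $|q|\le j$. Since $x_j$ is a finite sum of deltas, $Vx_j(q)\to0$ as $|q_1|\to\infty$, uniformly in $q_2$. Choose $r_j\ge j$ such that $x_j$ is supported in $[-r_j,r_j]$ and $|Vx_j(q)|\le2^{-j}$ for $|q_1|\ge r_j$. Choose $s_j\uparrow\infty$ such that the intervals $[s_j-r_j,s_j+r_j]$ are disjoint, and put $x_*=\sum_jT_{s_j}x_j$. Then $\|x_*\|_{M^\infty}\le5$, and $V(T_{-s_j}x_*-\varphi_j)\to0$ pointwise.

Consider the set of all $v$ with $d_n(Hv,H'v)\le d_n(Hx_*,H'x_*)$. By stationarity it contains the translates of $x_*$. By \eqref{eq:local} and dominated convergence, it is closed under bounded pointwise convergence of $Vv$. Hence it contains every $\varphi_j$, and then every Schwartz function of norm less than $3$. If $\|v\|_{M^\infty}\le1$, the Schwartz functions $\int_{|q|\le j}Vv(q)g_q\,dq$ have norm at most $2$ and converge to $v$ in this sense. The lemma follows by homogeneity.
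\end{proof}

\section{Moment identification}\label{sec:id}
\subsection{Targets of arbitrary spread}
The moments of echoes give the moments of the target summed over permutations of the inputs. The next lemma undoes this summation for one input at a time.

The idea is as follows. A pulse placed away from $k-1$ other pulses reads $f$ up to a small cross-talk. Interpolating $f$ across the region occupied by the other pulses costs roughly $e^{C\sqrt k}$, as in the Logvinenko--Sereda theorem \cite{Kov}. In the supremum norm this loss overwhelms the smallness of the cross-talk. We therefore use a norm weighted by the Coulomb potential of the occupied region, in which the interpolation costs nothing.

\begin{lemma}\label{lem:key}
Let $k\ge2$. Let $H_Q\in\mathcal B_S$ be operators with uniformly bounded transfer functions $\sigma_Q$, indexed by the multisets $Q$ of $k-1$ points of $\R^2$. Suppose that
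\begin{equation}\label{eq:hyp}
\Big|\sum_{j=1}^k\ip{H_{\{q_1,\dots,q_k\}\setminus\{q_j\}}\,g_{q_j},\,g_r}\Big|\le1\qquad\text{for all }q_1,\dots,q_k,r\in\R^2 .
\end{equation}
Then $\|\sigma_Q\|_\infty\le\exp(C\sqrt k\log k)$ for all $Q$, where $C$ depends only on $S$.
\end{lemma}

\begin{proof}
Write $f_Q(p)=\ip{H_Qg_p,g_p}$. Let $\rho\ge2$ be a radius to be chosen later, and let $E_Q$ be the union of the discs of radius $2\rho$ centered at the points of $Q$. Define
\[
\Phi_Q(p)=2\Omega\int_{E_Q}\ip{p-w}^{-1}\,dw,\qquad \delta_y\Phi(p)=\Phi(p+y)+\Phi(p-y)-2\Phi(p).
\]

\emph{Step 1: the weight.} The set $E_Q$ has area at most $4\pi k\rho^2$. Comparing it with a disc of that area centered at $p$ gives the first two of the bounds
\begin{equation}\label{eq:weight}
0\le\Phi_Q\le C\rho\sqrt k,\qquad|\nabla\Phi_Q|\le C\log(k\rho),\qquad|\delta_y\Phi_Q|\le C|y|.
\end{equation}
For the third, integrate $|\delta_y\ip{\cdot}^{-1}(w)|$ over the whole plane. The disc $|w|\le2|y|$ contributes at most $C|y|$. So does its complement, where the integrand is at most $C|y|^2|w|^{-3}$.

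The bounded harmonic extension of $\ip{w}^{-1}$ to the upper half-space is $((1+h)^2+|w|^2)^{-1/2}$. Its derivative in $h$ at $h=0$ is $-\ip{w}^{-3}$. Computing the same derivative from the Poisson kernel $h/(2\pi(h^2+|y|^2)^{3/2})$, we obtain
\begin{equation}\label{eq:halflap}
\frac1{4\pi}\int_{\R^2}\frac{\delta_y\Phi_Q(p)}{|y|^3}\,dy=-2\Omega\int_{E_Q}\ip{p-w}^{-3}\,dw .
\end{equation}

\emph{Step 2: a maximum principle.} We claim that, for each $Q$,
\begin{equation}\label{eq:max}
\sup_{p\in\R^2}|f_Q(p)|e^{-\Phi_Q(p)}=\sup_{\operatorname{dist}(p,Q)>\rho}|f_Q(p)|e^{-\Phi_Q(p)} .
\end{equation}
Otherwise $|f_Q|e^{-\Phi_Q}$ attains a positive global maximum at a point $p$ with $\operatorname{dist}(p,Q)\le\rho$. For a unit vector $\theta$ and $h>0$, inequality \eqref{eq:poisson} then gives
\[
\log|f_Q(p\pm ih\theta)|-\log|f_Q(p)|\le\Omega h+\frac h\pi\int_0^\infty\frac{\delta_{t\theta}\Phi_Q(p)}{h^2+t^2}\,dt .
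\]
Since $f_Q(p)\ne0$, the average of the left side over the two signs is $O(h^2)$. Divide by $h$ and let $h\to0$. Dominated convergence applies, because $\Phi_Q$ is smooth and bounded. Averaging over $\theta$ and using \eqref{eq:halflap}, we get
\[
0\le\Omega+\frac1{2\pi^2}\int_{\R^2}\frac{\delta_y\Phi_Q(p)}{|y|^3}\,dy=\Omega-\frac{4\Omega}\pi\int_{E_Q}\ip{p-w}^{-3}\,dw .
\]
But $E_Q$ contains the unit disc around $p$, so the last integral is at least $2^{-3/2}\pi$. The right side is thus at most $(1-\sqrt2)\Omega<0$. This contradiction proves \eqref{eq:max}.

\emph{Step 3: the cross-talk.} Let $\Lambda=\sup_{Q,p}|f_Q(p)|e^{-\Phi_Q(p)}$. This number is finite, and we may assume that it is positive. Fix $Q$ and $p$ with $\operatorname{dist}(p,Q)>\rho$. For $q\in Q$, let $Q_q$ be obtained from $Q$ by replacing $q$ with $p$. Applying \eqref{eq:hyp} to $Q\cup\{p\}$ and $r=p$ gives
\begin{equation}\label{eq:cross}
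|f_Q(p)|\le1+\sum_{q\in Q}|\ip{H_{Q_q}g_q,g_p}| .
\end{equation}
Fix $q\in Q$ and put $s=|p-q|>\rho$. By \eqref{eq:wick}, the corresponding term equals $e^{-\pi s^2/2}|f_{Q_q}(\mu+iy)|$, with $|\mu-p|=|y|=s/2\ge1$. Only one disc is added in passing from $E_Q$ to $E_{Q_q}$, so $\Phi_{Q_q}\le\Phi_Q+C\rho$. By \eqref{eq:poisson} and \eqref{eq:weight},
\begin{align*}
\log|f_{Q_q}(\mu+iy)|&\le\log\Lambda+\Omega|y|+C\rho+\Phi_Q(\mu)+C\int_0^\infty\frac{\min(t|y|,\rho\sqrt k)}{1+t^2}\,dt\\
&\le\log\Lambda+\Phi_Q(p)+C_1s\log(k\rho),
\end{align*}
where $C_1$ depends only on $S$.

Take $\rho=C_2\log k$, with $C_2$ so large that $\rho\ge2$, $C_1\log(k\rho)\le\rho/2$ and $ke^{-\rho^2}\le1/2$ for all $k\ge2$. Each term of the sum in \eqref{eq:cross} is then at most $\Lambda e^{\Phi_Q(p)}e^{-\rho^2}$. Hence $|f_Q(p)|e^{-\Phi_Q(p)}\le1+\Lambda/2$, and \eqref{eq:max} yields $\Lambda\le2$. By \eqref{eq:weight}, $\|\sigma_Q\|_\infty\le C\|f_Q\|_\infty\le Ce^{C\rho\sqrt k}$.
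\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix two targets and $0\le l\le n$. Let $\mathcal K(r_1,\dots,r_n;q_1,\dots,q_n)$ be the difference between
\[
\E\Big\{\prod_{j\le l}\ip{Hg_{q_j},g_{r_j}}\prod_{j>l}\overline{\ip{Hg_{q_j},g_{r_j}}}\Big\}
\]
and the same expression for $H'$. For $k\le l$, let $\mathcal K_k$ be the sum of $\mathcal K$ over all permutations of $q_1,\dots,q_k$ and all permutations of $q_{l+1},\dots,q_n$.

Sound the targets with $v=\sum_je^{i\theta_j}g_{q_j}$, which has norm at most $n$. The difference of the corresponding echo moments at $r_1,\dots,r_n$ is a trigonometric polynomial in $\theta_1,\dots,\theta_n$. Its coefficient of $\prod_{j\le l}e^{i\theta_j}\prod_{j>l}e^{-i\theta_j}$ is $\mathcal K_l$, since each of the $n$ phases must come from exactly one of the $n$ factors. By Lemma~\ref{lem:universal},
\[
\sup|\mathcal K_l|\le n^nd_n(Hx_*,H'x_*).
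\]

Let $2\le k\le l$, and fix all variables except $q_1,\dots,q_k$ and $r_k$. Then $\mathcal K_{k-1}=\ip{H_Qg_{q_k},g_{r_k}}$, where $Q=\{q_1,\dots,q_{k-1}\}$ and $H_Q=\E\{Z_QH\}-\E\{Z'_QH'\}$. The random variables $Z_Q,Z'_Q$ collect the other factors and are bounded in $L^2$ uniformly in $Q$. The sum in \eqref{eq:hyp} is exactly $\mathcal K_k$. So Lemma~\ref{lem:key}, after scaling, and \eqref{eq:local} give
\[
\sup|\mathcal K_{k-1}|\le e^{C\sqrt k\log k}\sup|\mathcal K_k|.
\]
Iterating removes the permutations of the first $l$ inputs. After complex conjugation, the same argument removes those of the last $n-l$ inputs. Thus
\[
\sup|\mathcal K|\le e^{Cn^{3/2}\log(n+1)}d_n(Hx_*,H'x_*).
\]
Setting $r_j=q_j$ bounds $d_n(f,f')$, and $d_n(\sigma,\sigma')\le C^nd_n(f,f')$.
\end{proof}

\subsection{Targets of area less than two}
Let $J$ be prime and $\omega=e^{2\pi i/J}$. By a theorem of Lawrence, Pfander and Walnut \cite{LPW}, also stated in \cite[Theorem 2.4]{PW16}, there is a $J$-periodic sequence $(e_k)$ such that every minor of the matrix $(e_{k-a}\omega^{bk})$ is nonzero. Here the rows are indexed by $k\in\Z_J$ and the columns by $(a,b)\in\Z_J^2$.

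We combine this with the Zak transform method of \cite{PW06,PW16} to recover $H$ from two soundings, one of $H$ and one of its adjoint. An exponential ramp in the first delta train separates short delays from long ones.

\begin{lemma}\label{lem:twoway}
Let $S$ have area less than $2$. There are $x_0,u_0\in M^\infty$ and Schwartz functions $v_p,w_p$, measurable in $p\in\R^2$, such that $|Vv_p(q)|+|Vw_p(q)|\le C_M\ip{q-p}^{-M}$ for every $M$, and
\[
\sigma(p)=\ip{Hx_0,w_p}+\ip{Hv_p,u_0}\qquad\text{for all }H\in\mathcal B_S .
\]
\end{lemma}

\begin{proof}
Let $J$ be a large prime and $T=J^{-1/2}$. Let $\Gamma$ consist of the $(a,b)\in\Z^2$ for which $(aT,bT)$ lies within $4T$ of $S$. Since $S$ is compact, $|\Gamma|\le(2-c)J$ for large $J$. Also $\Gamma\subset[-A,A]^2$ for an integer $A=O(\sqrt J)$. Hence there is $a_0$ such that each of
\[
\Gamma_1=\Gamma\cap\{a\le a_0\},\qquad\Gamma_2=\Gamma\cap\{a>a_0\}
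\]
has at most $|\Gamma|/2+2A+1\le J-2A$ elements. Put $c_k=s^ke_k$ for $0\le k<J$, and extend periodically. We claim that, for large $s>1$ and all unimodular $\epsilon_{ab},\epsilon'_{ab}$, the vectors
\begin{equation}\label{eq:vectors}
\Big(\epsilon_{ab}(c_{k-a}\omega^{bk})_k,\ \epsilon'_{ab}(e_{k+a}\omega^{bk})_k\Big)\in\C^{2J},\qquad(a,b)\in\Gamma,
\end{equation}
are linearly independent.

Consider a linear relation with coefficient vectors $\xi_1$ on $\Gamma_1$ and $\xi_2$ on $\Gamma_2$. On the $J-2A$ coordinates $A\le k<J-A$ of the first block, $c_{k-a}=s^ks^{-a}e_{k-a}$. The vectors $(e_{k-a}\omega^{bk})$ with $(a,b)\in\Gamma_1$ are independent on these coordinates. Therefore $s^{-a_0}|\xi_1|\le Cs^{-a_0-1}|\xi_2|$, with $C$ independent of $s$. In the second block the vectors indexed by $\Gamma_2$ are independent, so $|\xi_2|\le C|\xi_1|$. For $s>C^2$ the relation is trivial, as claimed.

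Put $x_0=\sum_kc_k\delta_{kT}$, $u_0=\sum_k\bar e_k\delta_{kT}$ and
\[
\mathcal Z\varphi(\tau,\gamma)=\sum_{j\in\Z}\varphi(\tau+j/T)e^{2\pi i\gamma(\tau+j/T)} .
\]
The Zak transform $\mathcal Z$ is an isomorphism of the Schwartz space onto the smooth functions that have period $1/T$ in $\tau$ and are multiplied by $e^{2\pi iT\tau}$ when $\gamma$ increases by $T$. For Schwartz functions $v,w$ and $z'=(\tau+aT,\gamma+bT)$, direct substitution gives
\begin{align*}
\ip{U_{z'}x_0,w}+\ip{U_{z'}v,u_0}
={}&\epsilon_{ab}\sum_{k=0}^{J-1}c_{k-a}\omega^{bk}\,\mathcal Z\bar w(kT+\tau,\gamma)\\
&+\epsilon'_{ab}\sum_{k=0}^{J-1}e_{k+a}\omega^{bk}\,\mathcal Zv(kT-\tau,\gamma),
\end{align*}
where $\epsilon_{ab},\epsilon'_{ab}$ are smooth unimodular functions of $(\tau,\gamma)$. The matrix $G$ with rows \eqref{eq:vectors} has the smooth right inverse $G^*(GG^*)^{-1}$.

Let $\psi$ be a smooth function on $\R^2$. Using a $T\Z^2$-periodic partition of unity, split it into finitely many pieces, each supported in $O+T\Z^2$ for an open disc $O\subset[-T,2T]^2$ of diameter less than $T$. On $O$ the $2J$ Zak values above may be prescribed as arbitrary functions in $C_c^\infty(O)$, with the displayed expression vanishing for $z'\notin O+T\Z^2$. If $(\tau,\gamma)\in O$ and $z'$ lies within $T$ of $S$, then $(a,b)\in\Gamma$. Applying the right inverse to each piece, we obtain Schwartz functions $v,w$, depending continuously on $\psi$, such that
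\[
\ip{U_zx_0,w}+\ip{U_zv,u_0}=\psi(z)\qquad\text{near }S .
\]
For $p\in[0,1/T)^2$, let $v_p,w_p$ correspond to $\psi(z)=e^{2\pi i[z,p]}$. They form a bounded family of Schwartz functions. For $\lambda\in T^{-1}\Z^2$ the shift $U_\lambda$ fixes $x_0$ and $u_0$, so we may set $v_{p+\lambda}=U_\lambda v_p$ and $w_{p+\lambda}=U_\lambda w_p$. Pairing the last identity with $\eta$ completes the proof.
\end{proof}

The adjoint is not available to the radar. Instead, we place $u_0$ in the receive filter and perturb the transmitted signal. For $F,F'\in L^1$, write $F\equiv F'$ if $\int\sigma F=\int\sigma F'$ for all $H\in\mathcal B_S$.

\begin{lemma}\label{lem:segment}
Let $S$ have area less than $2$. There are $\varepsilon,C>0$ with the following property. For each $F$ with $\|F\|_1=1$ there are $F_0\in L^1$ and signals $x^t,u^t$, $0\le t\le\varepsilon$, such that
\[
W(x^t,u^t)\equiv F_0+tF,\qquad\|x^t\|_{M^\infty}\le C,\qquad\|u^t\|_{M^1}\le C .
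\]
\end{lemma}

\begin{proof}
For $\rho\ge1$ define the envelope $\alpha=|F|*(1+|\cdot|/\rho)^{-3}$. Until $\rho$ is fixed, constants do not depend on it. We have $\|\alpha\|_1\le C\rho^2$ and $\alpha(r)\le(1+|r-p|/\rho)^3\alpha(p)$. Hence
\begin{equation}\label{eq:envelope}
\alpha*\ip{\cdot}^{-6}\le C\alpha,\qquad|\alpha(r)/\alpha(p)-1|\le C\rho^{-1}\ip{r-p}^3 .
\end{equation}
Consider the Banach space of functions $L$ with $\|L\|_\alpha=\|L/\alpha\|_\infty<\infty$. Let $\tilde F$ be the convolution of $F$ with $p\mapsto\int\chi(z)e^{-2\pi i[z,p]}dz$. Then $\tilde F\equiv F$ and $\|\tilde F\|_\alpha\le C$. Put
\[
u_\alpha=\int\alpha(r)Vu_0(r)g_r\,dr,\qquad v(L)=\int\frac{L(p)}{\alpha(p)}v_p\,dp,\qquad w(L)=\int\overline{L(p)}w_p\,dp .
\]
By \eqref{eq:envelope}, $|Vu_\alpha|\le C\alpha$, $|Vv(L)|\le C\|L\|_\alpha$ and $|Vw(L)|\le C\|L\|_\alpha\,\alpha$. Set $F_0=W(x_0,u_\alpha)$. Lemma~\ref{lem:twoway} and Fubini's theorem give
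\[
W\big(x_0+v(L),\,u_\alpha+w(L)\big)\equiv F_0+L+\mathcal EL+\mathcal Q(L,L),
\]
where
\[
\mathcal EL=\int L(p)\,W\Big(v_p,\frac{u_\alpha}{\alpha(p)}-u_0\Big)dp,\qquad\mathcal Q(L,L')=W\big(v(L),w(L')\big).
\]
By \eqref{eq:local} and \eqref{eq:envelope}, the bilinear map $\mathcal Q$ is bounded in the norm $\|\cdot\|_\alpha$. The same estimates give $|W(v_p,u_\alpha/\alpha(p)-u_0)(q)|\le C\rho^{-1}\ip{q-p}^{-6}$, so that $\|\mathcal E\|\le C/\rho$.

Fix $\rho$ such that $\|\mathcal E\|\le1/4$. For $0\le t\le\varepsilon$, the map $L\mapsto t\tilde F-\mathcal EL-\mathcal Q(L,L)$ is then a contraction of a small ball about zero. Neither $\varepsilon$ nor the radius of the ball depends on $F$. With $L$ the fixed point, take $x^t=x_0+v(L)$ and $u^t=u_\alpha+w(L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\|F\|_1=1$. By Lemma~\ref{lem:segment}, $\E(\Re\ip{Hx^t,u^t})^n$ is a polynomial in $t$ of degree at most $n$, in which $t^n$ has the coefficient $\E(\Re\int\sigma F)^n$. Finite differences at $t_j=j\varepsilon/n$ give the reconstruction formula
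\[
\E\Big(\Re\int\sigma F\Big)^n=\frac{n^n}{n!\,\varepsilon^n}\sum_{j=0}^n(-1)^{n-j}\binom nj\,\E\big(\Re\ip{Hx^{t_j},u^{t_j}}\big)^n .
\]
Subtract the same formula for $H'$. Since $\ip{Hx,u}=\int\ip{Hx,g_r}\overline{Vu(r)}\,dr$, Lemma~\ref{lem:universal} gives
$D_n(\sigma,\sigma')\le(2eC^2/\varepsilon)^nd_n(Hx_*,H'x_*)$. Now apply \eqref{eq:polar}.
\end{proof}

\section{Limits of moment identification}\label{sec:limits}
On a time-frequency region of area $N$, a signal and a receive filter together have about $2N$ degrees of freedom. Above area two, the target has more. We turn this count into an estimate with a device from transcendence theory: an auxiliary polynomial that vanishes to high order, followed by the Schwarz lemma.

\begin{lemma}\label{lem:siegel}
For each $\vartheta>2$ there is $\kappa>1$ such that the following holds for all large $m$. If $\Psi:\C^N\times\C^N\to\C^m$ is bilinear, $N\le m/\vartheta$ and $\kappa m\le d\le2\kappa m$, then some nonzero homogeneous polynomial $P$ of degree $d$ vanishes to order at least $m$ at every point of the range of $\Psi$.
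\end{lemma}

\begin{proof}
The polynomial has $\binom{d+m-1}{m-1}\ge\kappa^{m-1}$ coefficients. It has at most $4^m$ partial derivatives of order less than $m$. The composition of each with $\Psi$ has at most
\[
\binom{d+N}{N}^2\le\big(e(1+d/N)\big)^{2N}\le\big(e(1+2\kappa\vartheta)\big)^{2m/\vartheta}
\]
coefficients, which depend linearly on $P$. Choose $\kappa>8(e(1+2\kappa\vartheta))^{2/\vartheta}$, as is possible because $\vartheta>2$. When $2^m>\kappa$, there are more unknowns than equations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Below, $R$ is a large parameter on which the constants do not depend.

\emph{Step 1: localized operators.} The interior of $S$ contains disjoint closed axis-parallel squares $I_1,\dots,I_J$ of a common side $1/\beta$, with $J/\beta^2>2$. Choose $h>0$ such that the squares $I_j+[-2h,2h]^2$ are still disjoint and lie in $S$. Choose $\varepsilon>0$ and $\vartheta>2$ with $J/\beta^2>\vartheta(1+3\varepsilon)^2$.

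Let $\theta_j$ be the indicator of $I_j+[-h,h]^2$, convolved $\ell$ times with the uniform probability density on $[-h/\ell,h/\ell]^2$. These are the usual Ehrenpreis cutoffs, and $\theta_j=1$ on $I_j$. For $i=(j,\lambda)$, where $\lambda\in\beta\Z^2$ and $|\lambda|\le R$, let $H_i\in\mathcal B_S$ have the spreading function
\[
\eta_i(z)=\theta_j(z)e^{-2\pi i[z,\lambda]}/A_g(z),
\]
and let $\sigma_i$ be its transfer function. The number of indices is $m\sim\pi R^2J/\beta^2$. The function $f_i$ is the Fourier transform of $\theta_j$ translated to $\lambda$, so up to a character it is a product of sinc functions. Since $|\sin w/w|\le e^{|\operatorname{Im}w|}\min(1,1/|w|)$, formula \eqref{eq:wick} gives
\begin{equation}\label{eq:kernel}
|\ip{H_ig_q,g_r}|\le Ce^{-|q-r|^2}\min\Big(1,\frac{C_0\ell}{|\mu-\lambda|}\Big)^{\ell},\qquad\mu=\frac{q+r}2,
\end{equation}
with $C,C_0$ independent of $\ell$. Take $\ell=\lfloor\varepsilon R/(eC_0)\rfloor$. Then
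\begin{equation}\label{eq:riesz}
\|\sigma_i\|_1\le CR^2,\qquad\|\sigma_i\|_\infty+\|\nabla\sigma_i\|_\infty\le C,\qquad\Big\|\sum_i\xi_i\sigma_i\Big\|_2\ge|\xi|/\beta .
\end{equation}
The last bound follows from Plancherel's theorem, the inequality $|A_g|\le1$, and the orthogonality of the exponentials on each $I_j$.

For $F\in L^1$ and $p\in\R^2$, define $\zeta_p(F)=\big(\int\sigma_i(\cdot-p)F\big)_i\in\C^m$.

\emph{Step 2: what an echo can measure.} Put $|u|_p=\sup_r|Vu(r)|\ip{r-p}^{-3}$. Let $\|x\|_{M^\infty}\le1$, and let $u\in M^1$ satisfy $|u|_0\le1$. The vector $\zeta=\zeta_0(W(x,u))$ has the coordinates
\[
\ip{H_ix,u}=\iint Vx(q)\overline{Vu(r)}\ip{H_ig_q,g_r}\,dq\,dr ,
\]
so $|\zeta|\le R^C$ by \eqref{eq:kernel}. Let $B$ be the disc of radius $(1+2\varepsilon)R$ about the origin. Outside $B\times B$, either $|q-r|\ge\varepsilon R$ or $|\mu-\lambda|\ge\varepsilon R$. In the latter case the last factor in \eqref{eq:kernel} is at most $e^{6-\ell}(C_0\ell/|\mu-\lambda|)^6$. Restricting the integrals to $B\times B$ therefore changes $\zeta$ by at most $e^{-cR}$.

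Next, $Vx(q)$ is $e^{-\pi iq_1q_2-\pi|q|^2/2}$ times an entire function of $q_1-iq_2$, the Bargmann transform of $x$. Let $R'=(1+3\varepsilon)R$ and $N=\lceil\pi R'^2\rceil$, and keep the first $N$ Taylor terms of this entire function. By Cauchy's estimate on the circle of radius $R'$, the error in $Vx$ on $B$ is at most
\[
C\sup_{0<s\le(1+2\varepsilon)/(1+3\varepsilon)}\exp\Big(\pi R'^2\Big(\frac{1-s^2}2+\log s\Big)\Big)\le e^{-cR^2}.
\]
The same holds for $Vu$, with an extra factor $CR^3$. Consequently there is a bilinear map $\Psi:\C^N\times\C^N\to\C^m$, independent of $x$ and $u$, such that $|\zeta-\zeta'|\le e^{-cR}$ for some $\zeta'$ in its range. For large $R$ we have $N\le m/\vartheta$.

\emph{Step 3: a polynomial that echoes hardly see.} Given a large even $n=2d$, choose $R\asymp\sqrt n$ with $\kappa m\le d\le2\kappa m$. Take $P$ from Lemma~\ref{lem:siegel}, normalized so that the maximum of $|P|$ on the unit ball of $\C^m$ is one. On the unit disc about $\zeta'$ in a complex line containing $\zeta$, we have $|P|\le R^{Cd}$, and $P$ has a zero of order at least $m$ at the center. The Schwarz lemma gives $|P(\zeta)|\le e^{-cRm}R^{Cd}\le e^{-c'Rd}$. By homogeneity and the covariance of $W$,
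\begin{equation}\label{eq:small}
\big|P\big(\zeta_p(W(x,u))\big)\big|\le\big(e^{-c'R}\,\|x\|_{M^\infty}|u|_p\big)^d
\end{equation}
for all $x\in M^\infty$, $u\in M^1$ and $p\in\R^2$.

\emph{Step 4: the two targets.} The function $|P|^2$ is a real homogeneous polynomial of degree $n$ on $\R^{2m}$. The moments up to order $n$ of a finitely supported signed measure can be prescribed at will. Hence there are finite, compactly supported positive measures $\nu,\nu'$ on $\C^m$ such that, for all $\zeta\in\C^m$,
\[
\int\Big(\Re\sum_i\xi_i\zeta_i\Big)^kd(\nu-\nu')(\xi)=\begin{cases}0,&k<n,\\|P(\zeta)|^2,&k=n.\end{cases}
\]
Averaging over $\xi\mapsto e^{i\theta}\xi$ preserves these identities, so we may assume that both measures are invariant under these rotations. Define the shot noise
\[
\sigma=\sum_{(p,\xi)}\sum_i\xi_i\,\sigma_i(\cdot-p),
\]
where $(p,\xi)$ runs over a Poisson process of intensity $dp\,d\nu(\xi)$. Define $\sigma'$ in the same way from $\nu'$. By \eqref{eq:riesz}, both are targets on $S$.

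By Campbell's formula, the $k$th cumulant of $\Re\int\sigma F$ is $\iint(\Re\sum_i\xi_i\zeta_p(F)_i)^k\,d\nu\,dp$. The cumulants of order less than $n$ thus agree for the two targets, and
\begin{equation}\label{eq:difference}
\E\Big(\Re\int\sigma F\Big)^n-\E\Big(\Re\int\sigma'F\Big)^n=\int|P(\zeta_p(F))|^2\,dp\qquad(F\in L^1).
\end{equation}

\emph{Step 5: the echoes are close.} Let $\|G\|_1\le1$ and $u=\int\overline{G(r)}g_r\,dr$. Then $\int\ip{Hx,g_r}G(r)\,dr=\ip{Hx,u}$. Also $|u|_p\le C(|G|*\ip{\cdot}^{-3})(p)$, so $\int|u|_p^n\,dp\le C^n$. By \eqref{eq:polar}, \eqref{eq:small} and \eqref{eq:difference},
\begin{equation}\label{eq:close}
d_n(Hx,H'x)\le\big(Ce^{-c'R}\|x\|_{M^\infty}\big)^n\qquad\text{for every }x\in M^\infty .
\end{equation}

\emph{Step 6: the targets are farther apart.} Choose a unit vector $\zeta^*$ with $|P(\zeta^*)|=1$. By \eqref{eq:riesz}, the Gram matrix of the $\sigma_i$ has an inverse of norm at most $\beta^2$. So some linear combination $F$ of the $\bar\sigma_i$ satisfies
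\[
\zeta_0(F)=\zeta^*,\qquad\|F\|_1\le R^C,\qquad|\zeta_p(F)-\zeta^*|\le R^C|p|.
\]
On the ball of radius $1+2/d$ we have $|P|\le e^2$. Cauchy's estimate shows that $P$ is $e^2d$-Lipschitz on the ball of radius $1+1/d$. Hence $|P(\zeta_p(F))|\ge1/2$ for all $p$ in a disc of radius $R^{-C}$. By \eqref{eq:polar} and \eqref{eq:difference}, $d_n(\sigma,\sigma')\ge R^{-Cn}$.

Comparing this with \eqref{eq:close}, and recalling that $R\asymp\sqrt n$, we obtain
\[
\|x\|_{M^\infty}^nK_n(S,x)\ge\exp(c'nR-Cn\log R)\ge\exp(cn^{3/2})
\]
for all large even $n$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For strictly stationary targets with finite moments and bounded spread, the statistics of the echo of one weighted delta train determine every moment of the target. The area of the support imposes no limit on identifiability, but it governs stability. Below area two, the error amplification grows at most exponentially with the order. When the interior of the support has area above two, the amplification is $\exp(n^{3/2+o(1)})$ along even orders $n$, and no signal in $M^\infty$ improves this exponent. The two targets that show this agree in all moments of lower order, and the same pair serves for every sounding signal.

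We have not decided the case of area exactly two, nor whether the logarithm in Theorem~\ref{thm:main}(i) is needed. The train $x_*$ is infinite, and its construction imposes no minimal spacing between pulses. Our bounds compare exact moments, and we have not analyzed their estimation from finitely many time-limited soundings.

\end{document}
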